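# The Value of Communication for Task Offloading: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that share congestible edge servers can lower their total cost by exchanging information about their states. We determine how much such messages can be worth. Let $N$ agents control arbitrary independent Markov decision processes, coupled by a convex $L$-Lipschitz cost on the load of $m$ servers, with effective horizon $H=1/(1-\gamma)$. We prove that any protocol sending on average $b$ messages per slot can be replaced by local policies that never communicate, at an extra cost per slot of $O(LH\min\{b,\sqrt{mb}\})$ for the whole system. Messages may be adaptive, event-triggered and arbitrarily long. The bound does not depend on the number of agents, their state spaces or their local costs, and it is tight in $L$, $H$, $m$ and $b$ simultaneously. Since full communication can be worth order $\sqrt N$, recovering a fixed fraction of that value takes $\Omega(N)$ messages per slot. For a linear congestion penalty we show that the value grows linearly in $b$ instead.

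## 1 Introduction

In mobile edge computing, each device decides from its own state whether to send a task to a shared server. The devices evolve independently, but they all pay for the congestion they create. A controller that sees every state can smooth the load, at the price of one report per device in every slot. Practical schemes therefore aim for lightweight coordination.

Fox, De Pellegrini and Altman [1] give a clear instance of this approach. In their DCC framework, each device solves a local constrained Markov decision process (CMDP), and devices coordinate only through slowly updated offloading quotas. This raises a basic question. How much does such an architecture lose against schemes that communicate more? In particular, could a few well-chosen messages recover most of the advantage of a central controller?

The two extremes are easy to compare. With a Lipschitz congestion cost, a central controller saves at most order $\sqrt N$ per slot over the best silent policy. The range in between is harder, because a single message can change the behavior of all $N$ devices, and because silence also carries information.

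Write $J_b$ for the least cost per slot achievable with $b$ messages per slot. Our contributions are the following.

- **A square-root law.** For every instance,
$$J_0-J_b\le L\min\{4\tau b,\ 100\,\tau\sqrt{mb},\ \sqrt{mN}\},$$
where $\tau\le H$ measures the memory of the devices (Theorem 1). The bound also holds for average cost when the devices mix.
- **A matching lower bound.** The supremum of $J_0-J_b$ over all instances is $\Theta(LH\min\{b,\sqrt{mb}\})$, with absolute constants (Theorem 3).
- **A communication barrier.** Under a condition on a single device, every protocol that comes within $o(\sqrt N)$ of the fluid relaxation sends $\Omega(N)$ messages per slot (Corollary 2).
- **Linear penalties.** For the penalty $d(n)=\kappa(n-1)$ of [1] and a fixed discount factor, the worst-case value of communication is $\Theta(\kappa\min\{b,N\})$ (Theorems 2 and 3).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 shows how to remove communication from a protocol. Section 5 gives the lower bounds and Section 6 concludes. The longer proofs are in Appendix A.

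## 2 Related works

Comparisons between decentralized and centralized control of large systems go back to Arrow and Radner [2]. They showed that, in a static allocation team, communication among local managers has vanishing value per member. Jackson and Lacker [3] give non-asymptotic bounds between distributed and full-information control of diffusions. For restless bandits [4] and weakly coupled MDPs, the standard total gap to the fluid relaxation is $O(\sqrt N)$. Recent policies reduce it to $O(1)$ or less under non-degeneracy and stability conditions [5, 6], and they use the current state of the whole population. These works compare fixed information structures. We bound the entire curve between silence and full information.

For decentralized MDPs with costly communication, earlier work gives complexity results [7], dynamic programs [8] and rate-efficient designs [9]. Other recent work limits communication during learning [10], or computes short protocols for two-player games [11]. To our knowledge, no tight population-independent bound on the value of a message budget was known for this model.

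The closest result in spirit is from communication complexity. Woodruff and Zhang [12] show that estimating a sum of $N$ private bits to within a small multiple of $\sqrt N$ takes $\Omega(N)$ bits. This suggests our barrier but does not imply it: a control protocol need not estimate anything, and it can alter the distribution of the load. Cummings et al. [13] study the opposite direction, in which an already informed coordinator broadcasts a few prices.

We use several known tools. Conditional independence given a transcript is the rectangle property of protocols, which is also used in decentralized control [8]. The martingale of Section 4.3 resembles the penalties of information relaxation [14], and we bound it by Dudley's chaining [15]. The linear case uses the rounding method of Beck and Fiala [16].

## 3 System model

### 3.1 Markovian formulation

Agent $i\in\{1,\dots,N\}$ has finitely many states, a finite set of actions in each state, a kernel $p_i$ and an initial law $\beta_i$. Initial states are independent, and transitions are independent given the current states and actions. The model is known to all agents.

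A state-action pair has a local cost $u_i(s,a)\in\mathbb R$ and a load $c_i(s,a)\in\mathbb R_+^m$ with $\|c_i(s,a)\|_1\le1$. The cost of slot $t$ is
$$r_t=\sum_i u_i(s_{it},a_{it})+g(K_t),\qquad K_t=\sum_i c_i(s_{it},a_{it}).$$
The *offloading model* of [1] has $m=1$, $c_i=\mathbb I[a=a_{\rm crowd}]$ and $g(k)=k\,d(k)$, where $d$ is the penalty paid by each offloading device.

**Assumption 1.** The function $g:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz for the $\ell_1$ norm.

The main example is the *overflow cost* $g(k)=L\sum_{j=1}^m(k_j-C_j)_+$ for servers of capacities $C_j$. It is the penalized form of the budget constraints of a weakly coupled MDP.

For $\gamma\in(0,1)$, the objective is $J(\pi)=(1-\gamma)\,\mathbb E\sum_t\gamma^tr_t$. With TV denoting total variation distance, put
$$\delta=\max_{i,s,a,s',a'}\mathrm{TV}\big(p_i(\cdot|s,a),p_i(\cdot|s',a')\big),\qquad \tau=\frac1{1-\gamma\delta}\le H=\frac1{1-\gamma}.$$
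We allow $\delta=1$, so no mixing is required.

### 3.2 Communication protocols

In each slot, the agents first observe their own states. A coordinator then runs an arbitrary bounded number of rounds. In each round it selects an agent, which either stays silent or sends a message from a countable set. The agents then act.

The *public history* consists of a shared random seed and all replies so far, including the silences. The coordinator's selections depend on the public history. Each agent's replies and actions depend on the public history and on its own states, actions and private coins.

This covers polling, simultaneous event-triggered reports and periodic synchronization. Silence and broadcasts by the coordinator are free. Agents learn about each other only through replies, so the realized load is not observed for free. Section 5 explains why this restriction is needed.

Let $n_t$ be the number of messages in slot $t$, and define
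$$b(\pi)=(1-\gamma)\,\mathbb E\sum_t\gamma^tn_t,\qquad J_b=\inf\{J(\pi):b(\pi)\le b\}.$$
Then $J_0$ is the optimum over *silent* policies and $J_N$ is the centralized optimum. For the average-cost criterion we set $\gamma=1$ and define $J(\pi)$ and $b(\pi)$ as upper limits of expected time averages.

A *flow* of agent $i$ is a sequence $x_i=(x_{it})$ of laws on state-action pairs whose state marginal is $\beta_i$ at $t=0$ and $x_{i,t-1}p_i$ afterwards. Every local policy induces a flow, and every flow is realized by a local Markov policy [17].

In the offloading model, the expected congestion under a tuple of flows depends only on the offloading probabilities $\theta_{it}$. Given these, each device can solve its own CMDP. Thus $J_0$ is the optimum of the quota architecture of [1], provided that quotas are set slot by slot and expected congestion is evaluated exactly.

## 4 Removing communication from a protocol

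The idea is to simulate one run of the protocol offline and let the real devices imitate it. The devices cannot imitate it exactly, since the simulated messages do not match their real states. Correcting each device separately costs order $b$. We instead let the whole population compensate for the mean of these corrections, so that only their fluctuations are paid for.

Until Section 4.4, fix a protocol $\pi$, a horizon $T$ and $\gamma\in(0,1]$ with $\gamma\delta<1$. Sums over $t$ run over $0\le t<T$. Put $W=\sum_t\gamma^t$ and $R(\pi)=\mathbb E\sum_t\gamma^tr_t$. Let $X$ be the polytope of $N$-tuples of flows. For $x\in X$, let $R(x)$ be the cost of the corresponding silent policy.

> **Algorithm 1: Silencing a protocol**
> 1. Simulate one run of $\pi$ and keep its public history.
> 2. Compute each agent's conditional state-action law $\rho_{it}$ in each slot.
> 3. Minimize the convex function $F$ of equation (1) over $X$.
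> 4. Give each device the Markov policy of its optimal flow.

Section 4.1 describes the conditional laws, Section 4.2 defines $F$, and Section 4.3 analyzes it through prices. Section 4.4 derives the main theorem, and Section 4.5 treats linear penalties.

### 4.1 Public beliefs

Let $\mathcal F_t$ be the public history after the rounds of slot $t$, and let $\mathcal F_{-1}$ be the seed. Let $\mu^-_{it}$ and $\mu_{it}$ be the laws of $s_{it}$ given $\mathcal F_{t-1}$ and given $\mathcal F_t$. Let $\rho_{it}$ be the law of $(s_{it},a_{it})$ given $\mathcal F_t$. We measure the movement of these beliefs by
$$\Delta_t=\sum_i\mathrm{TV}(\mu_{it},\mu_{it}^-),\qquad \hat\Delta=\sum_t\gamma^t\Delta_t,\qquad \Delta=\mathbb E\hat\Delta .$$

**Lemma 1.** At every stage, the private histories are independent given the public history, and a round changes only the law of the selected agent. Moreover, $\mu_{i0}^-=\beta_i$, $\mu^-_{i,t+1}=\rho_{it}p_i$ and $\mathbb E\Delta_t\le2\,\mathbb En_t$.

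*Proof.* Independence holds initially. Conditioning on a reply multiplies the joint law by a function of one private history, which preserves the product form and the other marginals. Actions and transitions extend the private histories independently. This proves the first claims and the formulas for $\mu^-$.

Consider a round in which a message has conditional probability $q$. A message moves the belief by at most $1$. Silence conditions on an event of probability $1-q$, so it moves the belief by at most $q$. The expected movement is at most $2q$. Sum over rounds and use the triangle inequality. ∎

### 4.2 A convex upper bound on the silent cost

Write $\langle\mu,f\rangle$ for the mean of $f$ under $\mu$. For a fixed public history and $x\in X$, define
$$k_t=\sum_i\langle\rho_{it},c_i\rangle,\qquad k_t(x)=\sum_i\langle x_{it},c_i\rangle,\qquad D_t(x)=\sum_i\mathrm{TV}(x_{it},\rho_{it}).$$
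Let $G_t(z)=\mathbb E[g(K_t-k_t+z)\mid\mathcal F_t]$. This function is convex and $L$-Lipschitz. The random variable
$$\hat R=\sum_t\gamma^t\Big(\sum_i\langle\rho_{it},u_i\rangle+G_t(k_t)\Big)$$
has mean $R(\pi)$.

**Lemma 2.** The expected congestion cost of the silent policy $x$ in slot $t$ is at most each of
$$G_t(k_t)+2LD_t(x)\qquad\text{and}\qquad G_t(k_t(x))+L\sqrt{2mD_t(x)}.$$

*Proof.* Couple $x_{it}$ and $\rho_{it}$ maximally, independently over $i$. Let $K'$ and $K$ be the respective total loads. By Lemma 1, $K$ has the conditional law of $K_t$.

The difference $Z=K'-K$ is a sum of independent terms. Term $i$ is nonzero with probability at most $\mathrm{TV}(x_{it},\rho_{it})$. Its $\ell_1$ norm and its squared $\ell_2$ norm are at most $2$. Hence
$$\mathbb E\|Z\|_1\le2D_t(x),\qquad \mathbb E\|Z-\mathbb EZ\|_1\le\sqrt{2mD_t(x)}.$$
Since $\mathbb EZ=k_t(x)-k_t$, both bounds follow from the Lipschitz property. ∎

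For $\nu>0$, define the convex function
$$F(x)=\sum_t\gamma^t\Big(\sum_i\langle x_{it},u_i\rangle+G_t(k_t(x))+\nu D_t(x)\Big).\tag{1}$$
Lemma 2 and the inequality $L\sqrt{2mD}\le\nu D+mL^2/(2\nu)$ give
$$R(x)\le F(x)+\frac{mL^2W}{2\nu}.\tag{2}$$

### 4.3 Local MDPs with prices

Let $\Lambda=([-L,L]^m)^T$ be the set of price sequences. For $\lambda\in\Lambda$, let $V^\lambda_{it}$ be the optimal cost-to-go of agent $i$ with slot costs $u_i+\lambda_t\cdot c_i$. That is, $V^\lambda_{iT}=0$ and
$$V^\lambda_{it}(s)=\min_aQ^\lambda_{it}(s,a),\qquad Q^\lambda_{it}=u_i+\lambda_t\cdot c_i+\gamma\,p_iV^\lambda_{i,t+1}.$$
Define
$$M(\lambda)=\sum_t\gamma^t\sum_i\langle\mu^-_{it}-\mu_{it},V^\lambda_{it}\rangle.$$
This measures how favorable the simulated replies were at prices $\lambda$. It has mean zero for each fixed $\lambda$.

**Lemma 3.** For every public history and every $\lambda\in\Lambda$, there is $x\in X$ such that
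$$\sum_t\gamma^t\sum_i\langle x_{it}-\rho_{it},\,u_i+\lambda_t\cdot c_i\rangle\le M(\lambda),\qquad \sum_t\gamma^tD_t(x)\le\tau\hat\Delta.$$

*Proof.* See Appendix A.1. ∎

The prices that support the minimizer of $F$ depend on the simulated run. We therefore need a bound that is uniform over prices.

**Lemma 4.** For every $\eta\in(0,\frac12]$,
$$\mathbb E\sup_{\lambda\in\Lambda}M(\lambda)\le8L\tau\Big(\eta\Delta+\frac{18\,mW}{\eta}\Big).$$

*Proof.* See Appendix A.2. ∎

### 4.4 The square-root law

**Proposition 1.** Under Assumption 1,
$$\min_{x\in X}R(x)-R(\pi)\le L\min\{2\tau\Delta,\ 70\,\tau\sqrt{mW\Delta},\ W\sqrt{mN}\}.$$

*Proof.* Take the flows of Lemma 3 with $\lambda=0$. The first bound of Lemma 2 gives $\min_XR\le\hat R+M(0)+2L\tau\hat\Delta$. Taking expectations proves the first bound.

If $\Delta<72\,mW$, the first bound implies the second. Otherwise, fix a public history and let $x^*$ minimize $F$. By the optimality conditions for a finite convex function on a polytope, there are subgradients $\lambda_t\in\partial G_t(k_t(x^*))$ such that $x^*$ also minimizes
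$$\Psi(x)=\sum_t\gamma^t\Big(\sum_i\langle x_{it}-\rho_{it},u_i+\lambda_t\cdot c_i\rangle+\nu D_t(x)\Big)$$
over $X$. Since each $G_t$ is $L$-Lipschitz, $\lambda\in\Lambda$. Convexity gives
$$G_t(k_t(x^*))-G_t(k_t)\le\lambda_t\cdot(k_t(x^*)-k_t),$$
so $F(x^*)-\hat R\le\Psi(x^*)$. Lemma 3 gives $\Psi(x^*)\le M(\lambda)+\nu\tau\hat\Delta$. Combine these with (2) and take expectations:
$$\min_XR-R(\pi)\le\mathbb E\sup_\Lambda M+\nu\tau\Delta+\frac{mL^2W}{2\nu}.$$
The best $\nu$ makes the last two terms sum to $L\sqrt{2\tau mW\Delta}$. Lemma 4 with $\eta=\sqrt{18mW/\Delta}\le\frac12$ bounds the first term by $68L\tau\sqrt{mW\Delta}$. Since $\tau\ge1$, the second bound follows.

For the third bound, use the flows $x_{it}=\mathbb E\rho_{it}$. They preserve the expected local costs and the mean loads. Their load is a sum of independent vectors, so their expected congestion cost is at most $g(\mathbb EK_t)+L\sqrt{mN}$. Finally, $g(\mathbb EK_t)\le\mathbb Eg(K_t)$. ∎

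**Theorem 1.** Under Assumption 1, for every $b\ge0$,
$$J_0-J_b\le L\min\{4\tau b,\ 100\,\tau\sqrt{mb},\ \sqrt{mN}\}.$$
If $\delta<1$, the same holds for average cost with $\tau=1/(1-\delta)$.

*Proof.* Let $b(\pi)\le b$. Lemma 1 gives $\limsup_{T\to\infty}\Delta/W\le2b$. In the discounted case, divide Proposition 1 by $W$ and let $T\to\infty$, using that slot costs are bounded.

For average cost, repeat the best $T$-slot Markov policy periodically. In slot $t$ of any period, each agent's state law is within $\delta^t$ of its law in slot $t$ of the first period. Each period therefore costs at most $\min_XR+2N\tau\|r\|_\infty$. Divide by $T$ and let $T\to\infty$. ∎

The same argument covers noisy uplinks, on which every device may transmit but little gets through. Independent channel noise is a private randomization of the replies. Define the information rate, in nats, by
$$\mathcal I(\pi)=(1-\gamma)\sum_t\gamma^tI(s_t;\mathcal F_t\mid\mathcal F_{t-1}),$$
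where $s_t$ is the joint state.

**Corollary 1.** Under Assumption 1, $J_0-J(\pi)\le70L\tau\sqrt m\,(N\,\mathcal I(\pi)/2)^{1/4}$. In particular, for fixed $L$, $\tau$ and $m$, a rate of $o(N)$ nats per slot is worth $o(\sqrt N)$.

*Proof.* By Lemma 1, the information in slot $t$ equals $\mathbb E\sum_i\mathrm{KL}(\mu_{it}\|\mu_{it}^-)$. The Pinsker and Cauchy–Schwarz inequalities give $(1-\gamma)\sum_t\gamma^t\mathbb E\Delta_t\le\sqrt{N\mathcal I(\pi)/2}$. Apply Proposition 1. ∎

Next consider $N$ copies of a fixed device in the offloading model, with $g(k)=L(k-\alpha N)_+$. For $\lambda\in[0,L]^{\mathbb N}$, let $v(\lambda)$ be the optimal normalized discounted cost of one device with slot costs $u+\lambda_t(c-\alpha)$. Let $\lambda^*$ maximize $v$. The fluid relaxation is the lower bound $J^{\rm rel}=Nv(\lambda^*)$.

**Corollary 2.** Suppose that, in some slot $t$, we have $0<\lambda_t^*<L$ and every $\lambda^*$-optimal local policy offloads with probability strictly between $0$ and $1$. Then there is $\varepsilon>0$ such that, for all $N$,
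$$J_{\varepsilon N}\ge J^{\rm rel}+\varepsilon\sqrt N .$$

*Proof.* See Appendix A.3. ∎

On such instances, no polling or triggering rule with $o(N)$ messages per slot can have a gap of smaller order than $\sqrt N$.

### 4.5 Linear penalty

A linear penalty makes $g$ quadratic, so its Lipschitz constant grows with $N$. A different argument gives a population-independent bound in this case.

**Theorem 2.** In the offloading model with $d(n)=\kappa(n-1)$ and $\kappa>0$,
$$J_0-J_b\le\kappa\min\{8H^2b,\ N/4\}.$$

*Proof.* See Appendix A.4. ∎

Infrequent communication therefore has vanishing value, uniformly in the number of devices.

## 5 Worst-case instances

**Theorem 3.** There is an absolute constant $c_0>0$ such that the following hold for all $\gamma\in(0,1)$, $m\ge1$ and $L,\kappa,b>0$.

1. For every $N\ge2m$, some instance with $N$ agents and overflow cost has
$$J_0-J_b\ge c_0L\min\{Hb,\sqrt{mHb},\sqrt{mN}\}.$$
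2. Some instance with $O(m+(Hb)^2/m)$ agents and overflow cost has
$$J_0-J_b\ge c_0LH\min\{b,\sqrt{mb}\}.$$
3. For every $N\ge2$, some offloading instance with $N$ agents and $d(n)=\kappa(n-1)$ has
$$J_0-J_b\ge c_0\kappa\min\{Hb,N\}.$$

In all three cases, loads are binary and one-bit messages suffice.

*Proof.* See Appendix A.5. ∎

Part 2 shows that Theorem 1 is tight in $L$, $H$, $m$ and $b$ together. Part 1 shows that, for fixed $\gamma$, it is also tight for every $N\ge2m$.

In part 1, the messages remove the variance of $Hb$ devices. Part 2 gains a further factor of up to $\sqrt H$. There, the population has exponentially many equally good schedules, and the messages select the one that best suits the reporting devices.

**Exactness for linear penalties.** Proposition 1 of [1] asserts that local policies attain the global optimum when $d$ is linear. Part 3 shows that this fails if the global policy may depend on the joint state, since such a policy can correlate offloading decisions negatively. Theorem 2 bounds the resulting loss.

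**Aggregate measurements.** In the instance of part 1 with $m=1$, the coordinator only needs the sum of the devices' bits. One measurement of that sum, for example through load feedback, is worth order $L\sqrt N$ for fixed $\gamma$. Theorem 1 therefore cannot extend to free observation of the load. One aggregate measurement can be worth as much as $\Omega(N)$ individual messages.

## 6 Conclusions

For agents that interact only through a convex Lipschitz congestion cost, $b$ messages per slot are worth at most order $\sqrt b$, whatever the size of the population. Local CMDPs with optimal slot-by-slot quotas thus match every protocol with $o(N)$ messages per slot, up to $o(\sqrt N)$. A larger gain requires linear communication or aggregate measurements.

Several questions remain open. When both $N$ and $H$ are prescribed, our bounds can differ by a factor of order $\sqrt H$. We have not determined the best power of $H$ in Theorem 2 or the best exponent in Corollary 1. Superlinear polynomial penalties are covered only with a constant $L$ that grows with $N$. Finally, the results concern control with a known model, and they do not bound the communication needed to learn it.

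## A Theoretical proofs

Write $\operatorname{osc}f=\max f-\min f$. We use the standard inequalities
$$|\langle\mu-\mu',f\rangle|\le\mathrm{TV}(\mu,\mu')\operatorname{osc}f,\qquad \operatorname{osc}(p_if)\le\delta\operatorname{osc}f,\qquad \mathrm{TV}(xp_i,x'p_i)\le\delta\,\mathrm{TV}(x,x').$$

### A.1 Proof of Lemma 3

Fix an agent and drop the indices $i$ and $\lambda$. Let $A_t(s,a)=Q_t(s,a)-V_t(s)\ge0$, and choose $a^*_t(s)$ with $A_t(s,a_t^*(s))=0$.

Starting from $y_0=\beta$, define
$$x_t(s,a)=\min\{y_t(s),\mu_t(s)\}\,\rho_t(a|s)+(y_t(s)-\mu_t(s))_+\,\mathbb I[a=a_t^*(s)],\qquad y_{t+1}=x_tp.$$
This is a flow. The first term is dominated by $\rho_t$, and $A_t$ vanishes on the support of the second. Hence $\langle x_t,A_t\rangle\le\langle\rho_t,A_t\rangle$.

Substitute $u+\lambda_t\cdot c=A_t+V_t-\gamma pV_{t+1}$ and telescope, using $\rho_tp=\mu^-_{t+1}$:
$$\sum_t\gamma^t\langle x_t,u+\lambda_t\cdot c\rangle=\langle\beta,V_0\rangle+\sum_t\gamma^t\langle x_t,A_t\rangle,$$
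$$\sum_t\gamma^t\langle \rho_t,u+\lambda_t\cdot c\rangle=\langle\beta,V_0\rangle+\sum_t\gamma^t\langle\rho_t,A_t\rangle-\sum_t\gamma^t\langle\mu_t^--\mu_t,V_t\rangle.$$
Subtracting and summing over agents gives the first claim.

For the second claim, put $e_t=\mathrm{TV}(x_t,\rho_t)$ and $e_{-1}=0$. The first term of $x_t$ is common to $x_t$ and $\rho_t$ and has mass $1-\mathrm{TV}(y_t,\mu_t)$. Therefore
$$e_t\le\mathrm{TV}(y_t,\mu_t)\le\delta e_{t-1}+\mathrm{TV}(\mu_t^-,\mu_t).$$
Multiply by $\gamma^t$ and sum over $t$ and over agents. This gives $(1-\gamma\delta)\sum_t\gamma^tD_t(x)\le\hat\Delta$. ∎

### A.2 Proof of Lemma 4

**An exponential inequality.** Let $f=(f_{it})$ be deterministic functions of the local states with $\operatorname{osc}f_{it}\le\eta\gamma^{t/2}$. Put $Y_{it}=\langle\mu_{it}^--\mu_{it},f_{it}\rangle$ and $Y(f)=\sum_{i,t}Y_{it}$. Then $|Y_{it}|\le\frac12$ and $\sum_{i,t}Y_{it}^2\le\eta^2\hat\Delta$.

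The function $\phi_{it}=1+\langle\mu_{it}^-,f_{it}\rangle-f_{it}$ is determined by $\mathcal F_{t-1}$. It satisfies $\langle\mu_{it},\phi_{it}\rangle=1+Y_{it}$ and $\langle\mu_{it}^-,\phi_{it}\rangle=1$. Apply the independence in Lemma 1, first given $\mathcal F_t$ and then given $\mathcal F_{t-1}$:
$$\mathbb E\Big[\prod_i(1+Y_{it})\,\Big|\,\mathcal F_{t-1}\Big]=\mathbb E\Big[\prod_i\phi_{it}(s_{it})\,\Big|\,\mathcal F_{t-1}\Big]=1.$$
Since $1+y\ge e^{y-y^2}$ for $|y|\le\frac12$, we obtain $\mathbb E\exp(Y(f)-\eta^2\hat\Delta)\le1$. For any $n$ such families $f$, Jensen's inequality then gives
$$\mathbb E\max_fY(f)\le\eta^2\Delta+\ln n.\tag{3}$$

**Sensitivity to prices.** Put $\|\lambda\|=\max_t\gamma^{t/2}\|\lambda_t\|_\infty$. For two price sequences, let $o_t=\operatorname{osc}(V_{it}^\lambda-V_{it}^{\lambda'})$. The values of $V_{it}^\lambda-V_{it}^{\lambda'}$ lie between the minimum and the maximum of $Q_{it}^\lambda-Q_{it}^{\lambda'}$. Hence
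$$o_t\le2\|\lambda_t-\lambda_t'\|_\infty+\gamma\delta\,o_{t+1}.$$
Iterating, and using $1-\sqrt\gamma\,\delta\ge1-\sqrt{\gamma\delta}\ge1/(2\tau)$, we get
$$\gamma^to_t\le4\tau\,\gamma^{t/2}\|\lambda-\lambda'\|.\tag{4}$$

**Nets.** For $j\ge0$, divide the range $[-L,L]$ of each coordinate of $\lambda_t$ into $\lceil2^j\gamma^{t/2}\rceil$ equal intervals. Let $\Lambda_j$ be the set of price sequences formed from their midpoints. Then $\Lambda_0=\{0\}$, and every point of $\Lambda$ is within $L2^{-j}$ of $\Lambda_j$.

Let $t_0$ be the number of slots $t<T$ with $\gamma^t>\frac12$, so $t_0\le2W$. Either $t_0=T$ or $\gamma^{t_0}\le\frac12$. In both cases, at most $2jt_0\le4jW$ slots have $\gamma^t>4^{-j}$. Only these slots have more than one interval, and they have at most $2^j$. Thus
$$\ln|\Lambda_j|\le4j^2mW\ln2\le3j^2mW.$$

**Chaining.** For $j\ge1$, assign to each $\lambda\in\Lambda_j$ a point $\lambda'\in\Lambda_{j-1}$ within $L2^{1-j}$. Put $\xi_j=8L\tau2^{-j}$. By (4), the functions
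$$f_{it}=(\eta/\xi_j)\,\gamma^t\,(V_{it}^\lambda-V_{it}^{\lambda'})$$
satisfy the hypothesis of (3). Therefore
$$\mathbb E\max_{\Lambda_j}M\le\mathbb E\max_{\Lambda_{j-1}}M+\xi_j\Big(\eta\Delta+\frac{3j^2mW}\eta\Big).$$
We have $\mathbb EM(0)=0$, and (4) shows that $\max_{\Lambda_j}M\to\sup_\Lambda M$ uniformly over public histories. Sum over $j\ge1$, using $\sum_j2^{-j}=1$ and $\sum_jj^22^{-j}=6$. ∎

### A.3 Proof of Corollary 2

Let $Y$ be a sum of independent Bernoulli variables, with variance $w$. For every real $y$,
$$\mathbb E|Y-y|\ge\frac w{\sqrt{1+6w}}.\tag{5}$$
To see this, let $Z$ be the difference of two independent copies of $Y$. Then $\mathbb EZ^2=2w$ and $\mathbb EZ^4\le2w+12w^2$. For $w>0$, Hölder's inequality gives $2\,\mathbb E|Y-y|\ge\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$, which yields (5).

Consider a silent policy and condition on the seed. Let $e_i\ge0$ be the suboptimality of agent $i$ at prices $\lambda^*$, and let $\theta_i$ be its offloading probability in slot $t$. The set of infinite-horizon flows is compact in the product topology. The function $e_i+\theta_i(1-\theta_i)$ is continuous on this set and, by hypothesis, positive. It is therefore at least some $2\varepsilon_0>0$ that does not depend on $N$.

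For $\lambda\in[0,L]$ we have $Lz_+-\lambda z\ge\min\{\lambda,L-\lambda\}|z|$. Hence
$$J-J^{\rm rel}\ge\sum_ie_i+(1-\gamma)\gamma^t\min\{\lambda^*_t,L-\lambda^*_t\}\,\mathbb E|K_t-\alpha N|.$$
Either $\sum_ie_i\ge\varepsilon_0N$ or $\operatorname{Var}K_t\ge\varepsilon_0N$. By (5), it follows that $J_0\ge J^{\rm rel}+\varepsilon_1\sqrt N$ for some $\varepsilon_1>0$ independent of $N$. Choose $\varepsilon$ with $100LH\sqrt\varepsilon+\varepsilon\le\varepsilon_1$ and apply Theorem 1. ∎

### A.4 Proof of Theorem 2

Here flows have infinite horizon. If $x$ has offloading probabilities $\theta_{jt}$ and $k_t=\sum_j\theta_{jt}$, its unnormalized cost is
$$\Phi(x)=\sum_t\gamma^t\Big(\sum_j\langle x_{jt},u_j\rangle+\kappa k_t^2-\kappa\sum_j\theta_{jt}^2\Big).$$
This is affine in each $x_j$ separately. For a product initial law $\mu$, let $U(\mu)$ be the minimum of $\Phi$ over flows starting from $\mu$. The minimum exists by compactness, and $J_0=(1-\gamma)U(\beta)$.

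**Balancing signs.** For any numbers $v_{jt}\in[-1,1]$, there are signs $\epsilon_j$ such that
$$\Big|\sum_j\epsilon_jv_{jt}\Big|\le2(t+1)\quad\text{for all }t\ge0.\tag{6}$$
Following [16], start from $\epsilon=0$ and freeze each coordinate when it reaches $\pm1$. Run stages $t=N-1,\dots,0$. In stage $t$, while more than $t+1$ coordinates are free, move them in a nonzero direction that keeps the sums with indices $0,\dots,t$ equal to zero, until another coordinate freezes. At the end, round any remaining free coordinate.

Sum $t$ is zero after stage $t$. Afterwards at most $t+1$ coordinates change, each by at most $2$. For $t\ge N$, (6) is trivial.

**Stability of optimal flows.** Suppose $\mu$ and $\mu'$ differ only for agent $i$. Let $x$ and $x'$ be optimal for them, and put $v_{jt}=\theta_{jt}-\theta_{jt}'$. Given signs with $\epsilon_i=1$, exchange $x_j$ and $x'_j$ whenever $\epsilon_j=-1$. Both new tuples are feasible, so neither cost decreases.

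In the sum of the two costs, the separable terms and $k_t+k_t'$ are unchanged. The sum therefore increases by
$$\frac\kappa2\sum_t\gamma^t\Big[\Big(\sum_j\epsilon_jv_{jt}\Big)^2-(k_t-k_t')^2\Big]\ge0.\tag{7}$$
Use the signs of (6), negated if necessary so that $\epsilon_i=1$. This gives
$$\sum_t\gamma^t(k_t-k_t')^2\le4\sum_t\gamma^t(t+1)^2\le8H^3.$$

Now exchange all agents other than $i$. By Cauchy–Schwarz, the increase (7) becomes
$$2\kappa\sum_t\gamma^t\big[v_{it}^2-v_{it}(k_t-k'_t)\big]\le2\kappa(H+\sqrt8H^2)\le8\kappa H^2.$$
Since neither cost decreases,
$$\Phi(x_i',x_{-i})\le U(\mu')+8\kappa H^2.\tag{8}$$

**The value of one round.** Suppose a round selects agent $i$, the current belief is $\mu$, and a message has probability $q$. Each reply $z$ gives a posterior $\mu^z$ with optimal flows $x^z$. Let $z_0$ be silence if silence has positive probability, and any possible reply otherwise.

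Give agent $i$ the flow $\mathbb E_zx_i^z$, which starts from $\mu_i$. Give the other agents the flows $x^{z_0}_{-i}$. Since $\Phi$ is affine in $x_i$, inequality (8) yields
$$U(\mu)\le\mathbb E_zU(\mu^z)+8\kappa H^2q.$$

**Conclusion.** Playing $\rho_{it}$ for one slot and then continuing optimally shows that $U(\mu_t)\le\mathbb E[r_t|\mathcal F_t]+\gamma U(\mu_{t+1}^-)$. The function $U$ is bounded, so we can telescope over rounds and slots. This gives $J_0\le J(\pi)+8\kappa H^2b(\pi)$.

For the other bound, use the flows $\mathbb E\rho_{it}$, which preserve the local costs and the mean loads $k_t$. Their congestion cost is $\kappa\big(k_t^2-k_t+\sum_j\theta_{jt}(1-\theta_{jt})\big)$. That of the protocol is at least $\kappa(k_t^2-k_t)$ by Jensen's inequality. The difference is at most $\kappa N/4$. ∎

### A.5 Proof of Theorem 3

It suffices to treat $m=1$. For general $m$, use independent copies on separate servers, each with budget $b/m$ and, in part 1, with $\lfloor N/m\rfloor$ agents. Silent optima add across copies. Any spare agents stay idle.

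By scaling, take $L=2$. Local costs can add any affine function of the load. They can thus turn $2(K-C)_+$ into $|K-C|$, and $\kappa K(K-1)$ into $\kappa(K-C)^2$.

#### A.5.1 Parts 1 and 3

Put $n=\lfloor N/2\rfloor$ and $q=\min\{\frac12,Hb/n\}$. There are $n$ *sources*. Each is forced to offload forever with probability $q$, and otherwise never offloads. Another $n$ agents choose freely. The slot cost is $|K_t-n|$ in part 1 and $\kappa(K_t-n)^2$ in part 3.

If the active sources report in slot $0$, the free agents can make $K_t=n$ forever. This has cost zero and rate $nq/H\le b$.

Without messages, the load of the free agents is independent of the number of active sources. That number has variance $w=nq(1-q)\ge\min\{n/4,Hb/2\}$. In part 1, every slot costs at least $w/\sqrt{1+6w}$ by (5). In part 3, every slot costs at least $\kappa w$. Both claims follow.

#### A.5.2 Part 2

Put $h=\lfloor H/12\rfloor$ and $\ell=\min\{\lfloor Hb\rfloor,\lfloor h/8\rfloor\}$. If $\ell<46^2$, then $H$ or $Hb$ is bounded by an absolute constant, and part 1 with $N=\max\{2,\lceil Hb\rceil\}$ suffices. Otherwise put
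$$B=\ell\lfloor Hb/\ell\rfloor\in[Hb/2,Hb],\qquad n=256B^2.$$

**A code.** Choose words $w^y\in\{\pm1\}^h$, indexed by $y\in\{\pm1\}^\ell$, at pairwise Hamming distance at least $h/4$. A greedy choice works: by Hoeffding's inequality each word excludes a fraction at most $e^{-h/8}$ of the cube, and $2^\ell<e^{h/8}$.

**Random sums.** Let $f(q)$ be the expected absolute value of a sum of $q$ fair signs. We use three facts.

- $f(q)\ge\sqrt{q/2}$ for all $q$ [18].
- For even $n$, $f(n)=n\binom n{n/2}2^{-n}\le\sqrt{2n/\pi}$.
- For $q\le n$, $f(q)\ge qf(n)/n$. This follows from Jensen's inequality, conditioning on the sum of all $n$ signs.

The first two facts give
$$f(q)-\frac qnf(n)\ge\Big(\frac1{\sqrt2}-\frac1{\sqrt\pi}\Big)\sqrt q\ge\frac{\sqrt q}8\qquad(q\le n/2).\tag{9}$$

**The instance.** All decisions are made in slot $0$. Later actions are forced, with the clock and the coin tosses stored in the local states. Nothing happens after slot $6h$, and $\gamma^t\ge1-t/H\ge\frac12$ up to that slot.

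Assign the slots $1,\dots,6h$ to the pairs $(j,e)\in\{1,\dots,h\}\times\{\pm1\}$. Each pair receives one *service slot* and two *lock slots*. Let $\omega_{j,e}\in[\frac12,1]$ be the mean of $\gamma^t$ over its two lock slots. There are two kinds of decision makers.

- There are $B$ *reporters*, divided into $\ell$ equal groups. Reporter $i$ has a private fair sign $z_i$. If it belongs to group $l$, it either pays $h/8$ and stays idle, or chooses $y$ with $y_l=z_i$. In the second case it offloads in the service slots $(j,w_j^y)$, $j=1,\dots,h$.
- There are $n$ *anchors*, with deterministic initial states. Each chooses $\sigma\in\{\pm1\}^h$ and receives the rebate $\sum_j\omega_{j,\sigma_j}f(n)/n$ in slot $0$. For every $j$, it then offloads:
  - in the service slot $(j,-\sigma_j)$, with probability $B/n$;
  - in one lock slot of $(j,\sigma_j)$, chosen by a fair coin;
  - in its home lock slot of $(j,-\sigma_j)$, which is the first for half of the anchors and the second for the rest.

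With $K$ counting reporters and anchors, a service slot costs $2(K-B)_+$ and a lock slot costs $|K-n/2|$. To realize this, take $g(k)=2(k-n/2)_+$, add $n/2-B$ agents that offload in every service slot, and use affine local costs in the lock slots. The total population is $384B^2$. All costs below are discounted and unnormalized.

**Cost of a silent policy.** Condition on the public and private coins of the policy, so that the anchors' choices are fixed.

Suppose $q$ anchors have $\sigma_j=e$. The two lock slots of $(j,e)$ carry total load $n$. Their loads differ by a constant plus a sum of $q$ fair signs. By symmetry of that sum, their expected cost net of the corresponding rebates is at least
$$\omega_{j,e}\big(f(q)-qf(n)/n\big)\ge0.$$
The net cost is exactly zero when $q\in\{0,n\}$.

Let $\bar\sigma_j$ be the majority choice in coordinate $j$, and let $q_j\le n/2$ be the size of the minority. By (9), the net lock cost of coordinate $j$ is at least $\sqrt{q_j}/16\ge q_jB/n$.

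The service slot $(j,-\bar\sigma_j)$ costs at least $\mathbb E[K-B]$. This equals the expected number of reporters in that slot minus $q_jB/n$. The lock cost cancels the negative term. The total cost is therefore at least the expected sum of the following charges: $h/8$ for each idle reporter, and the Hamming distance from $w^y$ to $\bar\sigma$ for each reporter that chooses $y$.

At most one codeword is at distance less than $h/8$ from $\bar\sigma$. For each reporter, that codeword is unavailable with probability $\frac12$. Every silent policy thus costs at least $Bh/16$.

**Cost with communication.** Every reporter sends its sign in slot $0$, which gives rate $B/H\le b$. Let $y_l$ be a majority sign of group $l$. All anchors choose $w^y$. Reporters choose $y$ when it is available and otherwise stay idle.

The expected number of idle reporters is $(B-\ell f(B/\ell))/2$. The net lock cost is zero. The service slots $(j,w^y_j)$ carry load at most $B$ and cost nothing. Each of the other $h$ service slots carries a binomial load of mean $B$, so its expected cost is at most $\sqrt B$.

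The saving over silence is therefore at least
$$\frac{h\,\ell f(B/\ell)}{16}-h\sqrt B\ \ge\ h\sqrt B\Big(\frac{\sqrt\ell}{16\sqrt2}-1\Big)\ \ge\ \frac{h\sqrt{B\ell}}{46}.$$
Here $h=\Theta(H)$, $B=\Theta(Hb)$ and $\ell=\Theta(\min\{Hb,H\})$. Dividing by $H$ gives $J_0-J_b=\Omega(H\min\{b,\sqrt b\})$. ∎
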